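\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,mathtools,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Var}{Var}
\title{No periodic word or finite-state source maximizes the input entropy rate at a positive deletion or insertion rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Under uniform transmission, we study the received words of length $n$ that maximize input entropy for $\lfloor\rho n\rfloor$ deletions or $\lfloor\rho n\rfloor$ insertions, where $\rho>0$ is fixed and $\rho<1$ for insertions. For one or two errors the long binary maximizers are known to alternate. We prove that at every such rate, for both channels and every alphabet size $q\ge2$, no periodic pattern is optimal. A word of period $p$ and length $n\ge2^{Cp}$ misses the maximum by at least $2^{-Cp}n$ bits, where $C$ depends only on the channel, $\rho$ and $q$. In a maximizer, factors of period $p$ have length $O(2^{Cp}\log n)$. The maximal entropy per received symbol is attained by a stationary source and approached by periodic ones, but no Markov or hidden Markov source with finitely many states attains it. The proof compares two logarithmic terms in a model with independent errors. The entropy of a periodic word exceeds its linear term by $(\frac12+o(1))\log n$, whereas random synchronization markers force a strictly smaller coefficient for the maximal entropy.
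\end{abstract}

\section{Introduction}
We show that the received words of maximal posterior entropy are aperiodic once deletions or insertions occur at a positive rate. The posterior weight of a transmitted word is a subsequence embedding multiplicity. A received word therefore has large input entropy when different error patterns seldom lead back to the same transmitted word. Every periodic word has a weakness in this respect, since a whole period can be lost or gained without any trace of where this happened. We prove that this weakness is decisive at every rate and for every period.

Atashpendar, Roscoe and Ryan~\cite{ARR} introduced the extremal problem in connection with key leakage. They conjectured that alternating words maximize the input entropy of the binary deletion channel; see also~\cite{Clustering,Hidden}. Singhvi, Sabary, Bar-Lev and Yaakobi~\cite{Singhvi} solved the one-error problem for both channels and asked about more errors. Ma and Zhang~\cite{MaZhang} proved that alternating words are the only binary maximizers for two deletions, and for two insertions from length five on. They conjectured the same for three errors, apart from short exceptions. If entropy is replaced by the number of distinct subsequences, a periodic word is extremal for every number of errors~\cite{HR}. In all these results and conjectures the long maximizers are periodic.

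We prove that no answer of this form is possible when the number of errors is proportional to the length. The alternating-maximizer conjecture fails by a linear number of bits at every positive rate, and so does its analogue for any other repeated pattern. We obtain an exponential lower bound for the loss in terms of the period, and we bound the length and number of periodic factors in every exact maximizer. Randomization with finite memory does not help: no finite-state source attains the maximal rate. We do not identify the maximizers, and our constants are not explicit. The results make no assertion about a fixed number of errors.

The starting point is the pair of terms $(n+1)\log(n+1)$ and $(n-1)\log(n-1)$ in the maximal values of~\cite[Theorem 2.2]{MaZhang}. They arise from one period $01$ sliding through the whole word. At a positive rate, such sliding periods hide the boundary between two long periodic blocks. Joining blocks of length $n$ then loses about $\frac12\log n$ bits. We show that any two blocks can be joined at a strictly smaller logarithmic cost by placing a short random marker between them. This is incompatible with the optimality of a periodic word.

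Several ingredients have precedents. Revealing block boundaries is a standard device for deletion channels; see Fertonani and Duman~\cite{FD}. Detecting a pattern of logarithmic length at its first plausible occurrence is the principle of sequential frame synchronization, as in Chandar, Tchamkerten and Wornell~\cite{CTW}. Holden and Lyons~\cite{HL} use deletions of whole periods to hide a defect in an alternating word, and our version for general periods uses Ornstein's coupling~\cite{Ornstein}. Jeong and Pernice~\cite[Corollary 1.2]{JP} proved that uniform binary inputs have positive information rate at every deletion probability below one. We need a related estimate for all nonperiodic finite-state sources, and prove it directly. The generating function used for it is a multivariate form of an identity from trace reconstruction~\cite{DOS,NP}.

As in~\cite{MaZhang}, $n$ denotes the \emph{received} length, and logarithms are binary. Unless stated otherwise, constants depend only on the channel, the error rate and the alphabet size.

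\section{Input entropy and the main theorems}
Let $\Sigma=\mathbb Z/q\mathbb Z$ with $q\ge2$, and let $e(u,v)$ count the occurrences of $u$ as a subsequence of $v$. The $k$-deletion and $k$-insertion channels choose the $k$ error positions uniformly, and inserted letters are independent and uniform. Under uniform transmission, the posterior probability of $x$ given $y\in\Sigma^n$ is, respectively,
\[
 \frac{e(y,x)}{q^k\binom{n+k}{k}}\quad(x\in\Sigma^{n+k}),
 \qquad
 \frac{e(x,y)}{\binom nk}\quad(x\in\Sigma^{n-k});
\]
see~\cite[Lemmas 2 and 3]{Singhvi}. For the deletion channel, the posterior is thus sampled by \emph{inserting} $k$ uniform letters into $y$, all $\binom{n+k}{k}$ distributions among the $n+1$ gaps being equally likely. For the insertion channel it is sampled by \emph{deleting} a uniform $k$-set of positions of $y$. The input entropies $H_{D,k}(y)$ and $H_{I,k}(y)$ are the Shannon entropies of these laws.

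Fix one channel and a rate $\rho$, with $0<\rho<\infty$ for deletions and $0<\rho<1$ for insertions. For $y\in\Sigma^n$, let $H_\rho(y)$ be its input entropy at $k=\lfloor\rho n\rfloor$, and put
\[
 H_n^*=\max_{y\in\Sigma^n}H_\rho(y).
\]
A word attaining this value is a \emph{maximizer}. A \emph{factor} is a contiguous subword, and $w$ has \emph{period} $p$ if $w_i=w_{i+p}$ whenever both letters exist.

\begin{theorem}\label{thm:words}
For either channel, every admissible $\rho$ and every $q\ge2$, there is a constant $C$ such that the following holds for all $p\ge1$. If $y\in\Sigma^n$ contains $t\ge1$ disjoint factors of length $L\ge2^{Cp}$, each of period $p$, then
\begin{equation}\label{eq:main}
 H_n^*-H_\rho(y)\ge t\left(2^{-Cp}L-2\log\frac nt\right).
\end{equation}
If $y$ itself has period $p$ and $n\ge2^{Cp}$, then $H_\rho(y)\le H_n^*-2^{-Cp}n$.
\end{theorem}

A \emph{source} is a stationary process $Y=(Y_i)_{i\in\mathbb Z}$ with values in $\Sigma$. We write $Y_1^n=Y_1\cdots Y_n$. The \emph{periodic source} of a nonempty word $u$ is $\cdots uuu\cdots$ with a uniformly random phase. A source is \emph{finite-state} if $Y_i$ is a fixed function of $S_i$, where $(S_i)$ is a stationary Markov chain on a finite set. This class contains the periodic sources, the Markov sources of every order, and the hidden Markov sources with finitely many states.

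\begin{theorem}\label{thm:sources}
For either channel, every admissible $\rho$ and every $q\ge2$, the limits
\[
 h^*=\lim_{n\to\infty}\frac{H_n^*}{n},\qquad
 h(Y)=\lim_{n\to\infty}\frac{\E H_\rho(Y_1^n)}{n}
\]
exist, the second for every source $Y$. Some source has $h(Y)=h^*$, and $h^*$ is the supremum of $h$ over periodic sources. Every finite-state source has
\[
 h(Y)<h^*.
\]
\end{theorem}

Both theorems are proved through a model with independent errors. Let $\alpha,\delta\in[0,1)$, not both zero. For each letter of $y$ in turn, first emit $j$ independent uniform letters with probability $(1-\alpha)\alpha^j$, $j\ge0$, and then emit the letter itself with probability $1-\delta$. Call the result $X_y$ the \emph{image} of $y$, and denote its law by $P_y$. Put
\[
 F(y)=H(X_y),\qquad M_n=\max_{y\in\Sigma^n}F(y),\qquad
 \tau=\frac{\alpha}{1-\alpha}+1-\delta .
\]
Thus $\E|X_y|=\tau|y|$. For a random word $Z$, the quantity $\E F(Z)$ is the conditional entropy $H(X_Z\mid Z)$. We take
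\begin{equation}\label{eq:parameters}
 (\alpha,\delta)=\Bigl(\frac{\rho}{1+\rho},0\Bigr)\ \text{for the deletion channel},\qquad
 (\alpha,\delta)=(0,\rho)\ \text{for the insertion channel}.
\end{equation}
In the second case $F(y)$ is the entropy of a trace of $y$ under independent deletions.

\begin{theorem}\label{thm:log}
With the parameters~\eqref{eq:parameters}, there is $\lambda\in(0,1)$ such that, for all large $n$,
\begin{equation}\label{eq:log}
 nh^*\le M_n\le nh^*+\frac\lambda2\log n .
\end{equation}
\end{theorem}

\section{Cutting a word}
\subsection{An entropy identity}
The length of $X_y$ is a sum of $|y|$ independent, identically distributed variables of finite variance. Its law depends only on $n=|y|$; let $\eta_n$ be its entropy. An integer variable of variance $v$ has entropy at most $\frac12\log(2\pi e(v+\frac1{12}))$, so
\[
 \eta_n\le\tfrac12\log n+O(1).
\]
The image $X$ of a concatenation $y_1\cdots y_t$ of words is the concatenation of independent pieces $X_{y_1},\ldots,X_{y_t}$. Knowing these pieces is equivalent to knowing $X$ and their lengths. Hence
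\begin{equation}\label{eq:cut}
 F(y_1\cdots y_t)=\sum_{i=1}^tF(y_i)-H\bigl(|X_{y_1}|,\ldots,|X_{y_t}|\bigm|X\bigr).
\end{equation}
In particular $F$ is subadditive. For $t=2$, either piece together with $X$ determines both lengths, so the last term is at most $\min\{F(y_1),F(y_2)\}$. Thus passing to a factor cannot increase $F$.

For the moment we define $h^*$ and $h(Y)$ through $F$; Lemma~\ref{lem:exact} will show that they are the limits in Theorem~\ref{thm:sources}. By subadditivity,
\begin{equation}\label{eq:rates}
 h^*:=\lim_n\frac{M_n}{n}=\inf_n\frac{M_n}{n},\qquad
 h(Y):=\lim_n\frac{\E F(Y_1^n)}{n}=\inf_n\frac{\E F(Y_1^n)}{n}\le h^*.
\end{equation}
For a nonempty word $u$ put $h(u)=\lim_N F(u^N)/(N|u|)$. By monotonicity under factors, this is also the rate of the periodic source of $u$. Applying~\eqref{eq:cut} to many copies of $u$ gives
\begin{equation}\label{eq:repeat}
 F(u)\le|u|\,h(u)+\eta_{|u|}\le|u|\,h^*+\eta_{|u|}.
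\end{equation}

\begin{lemma}\label{lem:attained}
The supremum of $h(u)$ over nonempty words $u$ is $h^*$, and some source attains $h^*$.
\end{lemma}
\begin{proof}
If $|u|=n$ and $F(u)=M_n$, then~\eqref{eq:repeat} gives $h(u)\ge h^*-\eta_n/n$. By~\eqref{eq:rates}, $h$ is an infimum of weakly continuous functions of the law of the source. It is therefore upper semicontinuous on the compact set of stationary laws, and attains its supremum.
\end{proof}

\subsection{Passing to an exact number of errors}
\begin{lemma}\label{lem:exact}
Let $y=y_0w_1y_1\cdots w_ty_t\in\Sigma^n$, where $t\ge1$ and each $w_i$ has length $L\ge2$. Obtain $y'$ by replacing each $w_i$ with a word $w_i'$ of length $L$. For a constant $C_0$,
\begin{equation}\label{eq:replace}
 H_\rho(y')-H_\rho(y)\ge\sum_{i=1}^t\bigl(F(w_i')-F(w_i)\bigr)
 -t\Bigl(C_0\sqrt L\log L+2\log\frac nt\Bigr).
\end{equation}
Moreover, $H_\rho(y)=F(y)+O(\sqrt n\log n)$ uniformly over $y\in\Sigma^n$, $n\ge2$.
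\end{lemma}
\begin{proof}
For $|w|=L$ and each possible length $m$, let $G_m(w)$ be the entropy of $X_w$ conditioned on $|X_w|=m$. If $\alpha=0$, deleting a uniformly chosen letter takes the conditional law at $m+1$ to that at $m$. If $\delta=0$, inserting a uniform letter just before a uniformly chosen letter takes the law at $m$ to that at $m+1$. In both couplings, either word leaves at most $q(m+1)$ possibilities for the other. Hence
\[
 |G_{m+1}(w)-G_m(w)|\le\log\bigl(q(m+1)\bigr).
\]
Let $T$ be any random possible length with mean $\tau L+O(1)$ and variance $O(L)$, and let $T'=|X_w|$. By Cauchy--Schwarz,
\[
 |\E G_T(w)-\E G_{T'}(w)|\le\E\bigl[|T-T'|\log(q(T+T'+1))\bigr]=O(\sqrt L\log L).
\]
Since $F(w)=\eta_L+\E G_{T'}(w)$, we obtain
\begin{equation}\label{eq:G}
 \E G_T(w)=F(w)+O(\sqrt L\log L).
\end{equation}

Now sample the posterior word $X$ from $y$ with exactly $k=\lfloor\rho n\rfloor$ errors, and split it into the $2t+1$ pieces coming from the displayed factors. Inserted letters are assigned to the next letter of $y$; those in the final gap are assigned to the last piece. Let $\mathbf T$ be the vector of piece lengths. Its law is the same for $y$ and $y'$, and
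\[
 H(\mathbf T)\le\log\binom{n+k+2t}{2t}\le2t\log\frac nt+O(t).
\]
Given $\mathbf T$, the pieces are independent, and the piece of $w_i$ has the law of $X_{w_i}$ conditioned on its length. The number of errors in that piece is hypergeometric for the insertion channel. For the deletion channel it is beta-binomial, with mean $kL/(n+1)$ and variance
\[
 \frac{kL(n+1-L)(n+1+k)}{(n+1)^2(n+2)}\le\rho(1+\rho)L.
\]
In both cases~\eqref{eq:G} applies to the length of the piece. Finally,
\[
 H_\rho(y)=H(X\mid\mathbf T)+I(X;\mathbf T),\qquad 0\le I(X;\mathbf T)\le H(\mathbf T),
\]
and $H(X\mid\mathbf T)$ is the sum of the conditional entropies of the pieces. Those of $y_0,\ldots,y_t$ cancel between $y$ and $y'$, which proves~\eqref{eq:replace}. For the last assertion take $t=1$ and $w_1=y$. The final gap then contributes at most $\rho\log q$ to $H(X\mid\mathbf T)$.
\end{proof}

Lemmas~\ref{lem:attained} and~\ref{lem:exact} prove all of Theorem~\ref{thm:sources} except the strict inequality. The lower bound in~\eqref{eq:log} is part of~\eqref{eq:rates}.

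\section{Information that survives the errors}
\subsection{Identifying a source}
The image can also be generated by independent \emph{operations}. Each operation emits a uniform letter with probability $\alpha$. Otherwise it consumes the next letter of the word, and emits that letter with probability $1-\delta$. For a source $Y$, let $X^\infty$ be the image of $Y_1Y_2\cdots$. The number of letters consumed up to the first emission is independent of $Y$, so the unread part of the source again has the law of $Y_1Y_2\cdots$. Hence $X^\infty$ is stationary.

\begin{lemma}\label{lem:identify}
The law of $X^\infty$ determines the law of $Y$.
\end{lemma}
\begin{proof}
Fix $r\ge0$ and nontrivial characters $\chi_0,\ldots,\chi_r$ of $\Sigma$. For a vector $g=(g_1,\ldots,g_r)$ of positive integers put
\[
 A(g)=\E\prod_{j=0}^r\chi_j(Y_{1+g_1+\cdots+g_j}),
\]
and define $B(g)$ in the same way from $X^\infty$. Conditional on the types of all operations, the product defining $B(g)$ has mean zero if any selected letter was inserted. Let $\theta>0$ be the probability that the first emitted letter comes from $Y$, and put
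\[
 \varphi(z)=\frac{(1-\alpha)(\delta+(1-\delta)z)}{1-\alpha z},\qquad
 \psi(z)=\frac{(1-\alpha)(1-\delta)z}{1-\alpha z}.
\]
Here $\varphi$ is the generating function of the image length of one letter, and $\psi$ is its restriction to the event that the letter is emitted. Summing over the source positions of the selected letters gives
\[
 \sum_gB(g)\prod_{j=1}^rz_j^{g_j}
 =\theta\sum_gA(g)\prod_{j=1}^r\varphi(z_j)^{g_j-1}\psi(z_j)
 \qquad(0<z_j<1).
\]
The function $\varphi$ maps $(0,1)$ onto an open subinterval of $(0,1)$, and $\psi>0$ on $(0,1)$. Thus $B$ determines the power series with the bounded coefficients $A(g)$ on an open box, and hence determines these coefficients. They include all nontrivial Fourier coefficients of the finite-dimensional laws of $Y$.
\end{proof}

\subsection{A lower bound for finite-state sources}
\begin{lemma}\label{lem:information}
Suppose $Y$ is generated by an irreducible finite chain and is not a periodic source. There is $c>0$, depending also on $Y$, such that
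\[
 I(Y_1^b;X_{Y_1^b})\ge c\,b^{1/3}\qquad\text{for all large }b.
\]
\end{lemma}
\begin{proof}
Constants in this proof may depend on the chain. Fix a state $s$. The \emph{label} of a closed walk $s=s_0,s_1,\ldots,s_d=s$ of positive probability is the word emitted by $s_1,\ldots,s_d$. If all these labels commuted, they would be powers of one word, and $Y$ would be periodic. So there are labels $a,a'$ with $aa'\ne a'a$. The $2^r$ words in $\{aa',a'a\}^r$ are distinct labels of length $r|aa'|$. For large $r$, two of them are not cyclic shifts of each other, and so have different periodic sources.

By Lemma~\ref{lem:identify}, some word $z$ has different frequencies in the images of these two periodic sources. Let $N_z(x)$ count the occurrences of $z$ as a factor of $x$. If $z$ has frequency $f$ in the image of the periodic source of $v$, then
\[
 \E N_z(X_{v^j})=\tau j|v|f+O(\sqrt j).
\]
Indeed, the image length fluctuates by $O(\sqrt j)$ in mean, and changing the phase changes the mean count by $O(1)$. Taking high powers, we obtain two closed walks at $s$ of a common length $d$ whose labels $v_0,v_1$ satisfy
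\begin{equation}\label{eq:response}
 \E N_z(X_{v_1})-\E N_z(X_{v_0})\ge2|z|+1.
\end{equation}

Write $X=X_{Y_1^b}$. For each integer $i$ with $b/4\le id\le b/2$, let $E_i$ be the event that $(S_{id},\ldots,S_{(i+1)d})$ is one of the two walks. On $E_i$ let $\xi_i\in\{0,1\}$ indicate which one, and otherwise put $\xi_i=0$. Let $\mathcal G$ record the path $S_0,\ldots,S_b$ apart from these binary choices. Given $\mathcal G$, the choices on the events $E_i$ that occur are independent Bernoulli variables with a fixed mean $\beta\in(0,1)$. Therefore
\begin{equation}\label{eq:superadd}
 I(Y_1^b;X)=I(S_0,\ldots,S_b;X)\ge I\bigl((\xi_i)_i;X\bigm|\mathcal G\bigr)
 \ge\sum_iI(\xi_i;X\mid\mathcal G).
\end{equation}

Let $V_i$ count the occurrences of $z$ in $X$ that begin within distance $b^{2/3}$ of position $\tau id$. We claim that
\begin{equation}\label{eq:variance}
 \Var V_i=O(b^{2/3}).
\end{equation}
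At each emission, record the state of the last consumed letter and the emitted letter. These pairs form a stationary finite Markov chain. The state moves by a mixture of powers of the original transition matrix in which the first power has positive weight. The pair chain is therefore irreducible on its support. In such a chain, the number of occurrences of a fixed pattern in an interval has variance at most a constant times the length of the interval. This gives~\eqref{eq:variance} with $X^\infty$ in place of $X$. The two counts differ with probability $O(1/b)$, by Chebyshev's inequality for $|X|$, and both are $O(b^{2/3})$. The claim follows.

Let $V_i^j$ be the value of $V_i$ when the $i$th block is replaced by $v_j$, keeping the rest of the word and all operations fixed. Then
\[
 K_i:=\E\bigl[\one_{E_i}(\xi_i-\beta)V_i\bigr]
 =\beta(1-\beta)\,\E\bigl[\one_{E_i}(V_i^1-V_i^0)\bigr].
\]
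The two images differ only in the piece coming from this block, which has the same length $\ell$ in both. With probability $1-o(1)$, uniformly in $i$, this piece and a margin of $|z|$ positions on each side lie in the counting window. In that case
\[
 V_i^1-V_i^0\ge N_z(X_{v_1})-N_z(X_{v_0})-2|z|.
\]
Otherwise $V_i^1-V_i^0\ge-\ell-|z|$. The event and both lower bounds depend only on the operations, so they are independent of $E_i$. Since $\E\ell^2<\infty$ and $\PP(E_i)$ is a positive constant, \eqref{eq:response} bounds $K_i$ below by a positive constant for large $b$.

Finally, put $D_i=\one_{E_i}(\E[\xi_i\mid X,\mathcal G]-\beta)$. Then $\E D_i=0$ and $K_i=\E[D_iV_i]$. Pinsker's inequality and Cauchy--Schwarz give
\[
 I(\xi_i;X\mid\mathcal G)\ge\E D_i^2\ge\frac{K_i^2}{\Var V_i}\ge c'b^{-2/3}.
\]
The sum in~\eqref{eq:superadd} has at least $b/(4d)-1$ terms, which proves the lemma.
\end{proof}

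Let $U$ be the source of independent uniform letters. Its image is uniform given its length, so
\begin{equation}\label{eq:uniform}
 I(U_1^b;X_{U_1^b})=\eta_b+\tau b\log q-\E F(U_1^b).
\end{equation}

\begin{corollary}\label{cor:strict}
We have $h^*<\tau\log q$.
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:attained}, it suffices to show $h(Y)<\tau\log q$ for each source. For $U$, Lemma~\ref{lem:information} and~\eqref{eq:uniform} give $\E F(U_1^b)<\tau b\log q$ for large $b$, and~\eqref{eq:rates} applies.

For any other source, Lemma~\ref{lem:identify} shows that $X^\infty$ is not uniform. For some $r$, its blocks of length $r$ therefore have entropy $r\gamma$ with $\gamma<\log q$. The image of $Y_1^b$ is determined by its length, the first $\lceil\tau b/r\rceil$ such blocks, and any remaining letters. The expected number of remaining letters is $O(\sqrt b)$. Hence $\E F(Y_1^b)\le H(X_{Y_1^b})\le\tau b\gamma+o(b)$.
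\end{proof}

\section{The marker bound}
Inequality~\eqref{eq:repeat} gives~\eqref{eq:log} with $\lambda=1$, up to an additive constant. The next lemma improves the coefficient by using a random word as a marker. It compares the entropy that the marker gives up with the information that it carries.

\begin{lemma}\label{lem:marker}
Let $Z$ be a random word of fixed length $b$. Put $\kappa=bh^*-\E F(Z)$ and $I=I(Z;X_Z)$. If $I>\eta_b$, then
\begin{equation}\label{eq:marker}
 \limsup_{n\to\infty}\frac{M_n-nh^*}{\log n}\le\frac{\kappa+\eta_b}{2(I-\eta_b)}.
\end{equation}
\end{lemma}
\begin{proof}
Fix $\varepsilon\in(0,\frac12)$ and set
\[
 m=\left\lceil\frac{(\frac12+3\varepsilon)\log n}{I-\eta_b}\right\rceil,\qquad
 J=\lceil2\tau bm\rceil,\qquad K=n^{1/2+2\varepsilon}.
\]
A \emph{marker} is a word $W=Z_1\cdots Z_m$ made of independent copies of $Z$. Choose $y\in\Sigma^n$ with $F(y)=M_n$, and put $T=|X_y|$. Let $X'$ be any random word independent of $(X_y,W,X_W)$. We first prove that
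\begin{equation}\label{eq:locate}
 H(T\mid X_yX_WX',\,W)\le R_n,\qquad R_n=o(\log n),
\end{equation}
with $R_n$ independent of the law of $X'$.

Let $Q(x)=\E P_Z(x)$ be the law of $X_Z$, and let $\pi$ be the law of its length. For a position $s\ge0$ in the observed word $X_yX_WX'$, define
\[
 \Lambda_s=\sum_{\substack{j_1,\ldots,j_m\ge0\\ j_1+\cdots+j_m\le J}}\ \prod_{i=1}^m\pi(j_i)\frac{P_{Z_i}(x^{(i)})}{Q(x^{(i)})}.
\]
Here $x^{(1)},\ldots,x^{(m)}$ are the consecutive factors of lengths $j_1,\ldots,j_m$ that follow position $s$. Terms that run past the end of the word, or have a zero denominator, are omitted. Let $\mathcal W$ be the set of positions $s$ with $|s-\tau n|\le n^{1/2+\varepsilon}$. Each of the following three events has probability $1-o(1)$.

First, $T\in\mathcal W$, by Chebyshev's inequality.

Second, $\Lambda_T\ge K$. By the law of large numbers, $|X_W|\le J$ with probability tending to one, and then the true pieces of $X_W$ supply a term of $\Lambda_T$. The logarithm of this term is a sum of $m$ independent, identically distributed integrable variables with mean $I-\eta_b$. Another application of the law of large numbers shows that it exceeds $\log K$ with probability tending to one.

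Third, $\Lambda_s<K$ for every $s\in\mathcal W$ with $s\le T-J$. For these $s$, all factors in $\Lambda_s$ lie inside $X_y$, which is independent of $W$. Averaging over the independent words $Z_i$ gives $\E[\Lambda_s\mid X_y]\le1$. Markov's inequality and a union bound show that this event fails with probability at most $|\mathcal W|/K=O(n^{-\varepsilon})$.

When all three events occur, the first $s\in\mathcal W$ with $\Lambda_s\ge K$ lies in $(T-J,T]$. It thus determines $T$ up to $J$ possibilities. Let $\zeta=o(1)$ be the probability that some event fails. A nonnegative integer variable of mean $\mu$ has entropy at most $\log(e(1+\mu))$, and the mean of $T$ given failure is at most $\tau n/\zeta$. The left side of~\eqref{eq:locate} is therefore at most
\[
 1+\log J+\zeta\log\bigl(e(1+\tau n/\zeta)\bigr)=o(\log n).
\]
All estimates are uniform in $X'$, so~\eqref{eq:locate} holds.

Now take independent markers $W_1,\ldots,W_t$ and form the word
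\[
 y\,W_1\,y\,W_2\cdots y\,W_t .
\]
Apply~\eqref{eq:cut}, cutting after each copy of $y$ and each copy of $Z$, and average over the markers. Bound the conditional entropy of the piece lengths by the chain rule, from left to right. Each copy of $Z$ contributes at most $\eta_b$. For a copy of $y$, the earlier lengths show where its piece begins, so~\eqref{eq:locate} bounds its contribution by $R_n$. Consequently
\[
 M_{t(n+mb)}\ge t\bigl(M_n+m(bh^*-\kappa)-m\eta_b-R_n\bigr).
\]
Dividing by $t$ and letting $t\to\infty$ gives
\[
 M_n\le nh^*+m(\kappa+\eta_b)+R_n.
\]
Let $n\to\infty$ and then $\varepsilon\to0$ to obtain~\eqref{eq:marker}.
\end{proof}

Take $Z=U_1^b$. By~\eqref{eq:uniform}, $I-\eta_b=\tau b\log q-\E F(U_1^b)$, which is positive for large $b$. Letting $b\to\infty$ in~\eqref{eq:marker} and using Corollary~\ref{cor:strict}, we find
\[
 \limsup_{n\to\infty}\frac{M_n-nh^*}{\log n}
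 \le\frac12\cdot\frac{h^*-h(U)}{\tau\log q-h(U)}<\frac12 .
\]
This proves Theorem~\ref{thm:log}.

\section{The periodic comparison}
\subsection{Losing count of the periods}
Throughout this subsection, $u$ is an arbitrary word of length $p\ge1$.

\begin{lemma}\label{lem:coupling}
There is a constant $A\ge1$ such that, for every $u$ and $N\ge1$, the total variation distance between $P_{u^N}$ and $P_{u^{N+1}}$ is at most $A^p/\sqrt N$.
\end{lemma}
\begin{proof}
There is a word $w$ with $P_u(w),P_{uu}(w)\ge\theta:=c^p$, where $c>0$ is a constant. If $\delta>0$, take the empty word and $c=((1-\alpha)\delta)^2$. If $\delta=0$, take $w=uu$ and $c=(1-\alpha)^2\alpha/q$.

Let $B$ be uniform on $\{1,2\}$ and, given $B$, let $V$ have law $P_{u^B}$. Construct a triple $(B,B',V)$ in which both $(B,V)$ and $(B',V)$ have this law: give mass $\theta/2$ to each of $(1,2,w)$ and $(2,1,w)$, and put all remaining mass on $B=B'$. In one \emph{round}, sample this triple. Split $V$ into $B$ pieces according to the conditional law of $B$ independent images of $u$ given their concatenation, and append these pieces to a first list. In the same way, split $V$ into $B'$ pieces and append them to a second list.

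Perform independent rounds until the second list has exactly one more piece than the first. In all later rounds take $B'=B$ and append identical pieces to both lists. Viewed separately, each list consists of independent pieces with law $P_u$. After every round the two lists have the same concatenation. If the switch occurs within $\lfloor N/2\rfloor$ rounds, the first list then has at most $N$ pieces. In that case its first $N$ pieces and the first $N+1$ pieces of the second list have the same concatenation.

Before the switch, the difference of the list sizes is a random walk with steps $+1$ and $-1$ each of probability $\theta/2$, and step $0$ otherwise. By reflection, the probability that this walk avoids $1$ for $m$ steps is the probability that it is at $0$ or $-1$ at time $m$. This is $O((\theta m)^{-1/2})$, which proves the lemma.
\end{proof}

\begin{lemma}\label{lem:surplus}
For each $\varepsilon\in(0,\frac16)$ there is $C_\varepsilon$ such that, for every $u$ and all $N\ge2^{C_\varepsilon p}$,
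\begin{equation}\label{eq:surplus}
 F(u^N)\ge Np\,h(u)+\bigl(\tfrac12-3\varepsilon\bigr)\log N .
\end{equation}
\end{lemma}
\begin{proof}
Let $N'\ge N$, let $X$ be the image of $u^{N+N'}$, and let $T_j$ be the length of the part coming from the first $j$ copies of $u$. Put $R=\lfloor N^{1/2-\varepsilon}\rfloor$, which is at most $N/2$ for $N\ge4$. The pair $(X,T_{N+j})$ is a fixed function of two independent words with laws $P_{u^{N+j}}$ and $P_{u^{N'-j}}$. By Lemma~\ref{lem:coupling}, for $1\le j\le R$ its law is within total variation distance
\[
 \frac{jA^p}{\sqrt N}+\frac{jA^p}{\sqrt{N/2}}\le3A^pN^{-\varepsilon}
\]
of the law of $(X,T_N)$.

For a possible image $x$, let
\[
 \mathcal A(x)=\bigl\{s:\PP(T_N=s\mid X=x)\ge N^{-1/2+2\varepsilon}\bigr\},
\]
so that $|\mathcal A(x)|\le N^{1/2-2\varepsilon}$. Put $r=\lceil N^{\varepsilon/2}\rceil$. A copy of $u$ has empty image with probability at most $\delta$. Outside an event of probability at most $N\delta^r$, no value therefore occurs more than $r$ times among $T_{N+1},\ldots,T_{N+R}$. Averaging over $j$ gives
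\begin{align*}
 \PP\bigl(T_N\in\mathcal A(X)\bigr)
 &\le3A^pN^{-\varepsilon}+\frac1R\sum_{j=1}^R\PP\bigl(T_{N+j}\in\mathcal A(X)\bigr)\\
 &\le3A^pN^{-\varepsilon}+N\delta^r+\frac{rN^{1/2-2\varepsilon}}{R}.
\end{align*}
This is at most $\varepsilon$ for $N\ge2^{C_\varepsilon p}$, if $C_\varepsilon$ is large enough. By the definition of $\mathcal A$,
\[
 H(T_N\mid X)\ge(1-\varepsilon)\bigl(\tfrac12-2\varepsilon\bigr)\log N
 \ge\bigl(\tfrac12-3\varepsilon\bigr)\log N .
\]
With $N'=iN$, identity~\eqref{eq:cut} now yields
\[
 F(u^{(i+1)N})-F(u^{iN})\le F(u^N)-\bigl(\tfrac12-3\varepsilon\bigr)\log N\qquad(i\ge1).
\]
The averages of the left side over $i$ converge to $Np\,h(u)$, which proves~\eqref{eq:surplus}.
\end{proof}

Together with~\eqref{eq:repeat}, this gives $F(u^N)=Np\,h(u)+(\frac12+o(1))\log N$ for every fixed $u$.

\subsection{The strict comparison}
\begin{proposition}\label{prop:gap}
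There is a constant $C_1$ such that $h(u)\le h^*-2^{-C_1|u|}$ for every nonempty word $u$.
\end{proposition}
\begin{proof}
Take $\lambda$ from Theorem~\ref{thm:log}, and choose $\varepsilon>0$ with $\frac12-3\varepsilon>\frac\lambda2$. Put $p=|u|$ and $N=2^{ap}$, where $a$ is a large integer independent of $u$. Since $F(u^N)\le M_{Np}$, the bounds~\eqref{eq:log} and~\eqref{eq:surplus} give
\[
 Np\bigl(h^*-h(u)\bigr)\ge\bigl(\tfrac12-3\varepsilon\bigr)ap-\frac\lambda2(ap+\log p).
\]
For large $a$ the right side is at least $1$ for every $p\ge1$. Since $Np\le2^{(a+1)p}$, we may take $C_1=a+1$.
\end{proof}

Let $w$ have period $p$ and length $L\ge p$. It is a prefix of $u^N$, where $|u|=p$ and $N=\lceil L/p\rceil$. Monotonicity under factors, inequality~\eqref{eq:repeat} for $u^N$, and Proposition~\ref{prop:gap} give
\begin{equation}\label{eq:factor}
 F(w)\le Np\,h(u)+\eta_{Np}\le Lh^*-2^{-C_1p}L+O(p+\log L).
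\end{equation}

Suppose that $y$ has $t$ disjoint factors of this kind. Replace each with a word of length $L$ attaining $M_L\ge Lh^*$. By~\eqref{eq:replace} and~\eqref{eq:factor},
\[
 H_n^*-H_\rho(y)\ge t\Bigl(2^{-C_1p}L-O(p+\sqrt L\log L)-2\log\frac nt\Bigr).
\]
If $C\ge C_1+2$ is large enough and $L\ge2^{Cp}$, the $O$-term is at most $\frac12\,2^{-C_1p}L$. This proves~\eqref{eq:main}. When $t=1$ and $L=n$, a large $C$ also ensures $2\log n\le\frac14\,2^{-C_1p}n$. This gives the last assertion and completes the proof of Theorem~\ref{thm:words}.

\section{The finite-state comparison}
It remains to prove the strict inequality in Theorem~\ref{thm:sources}. A stationary finite chain is a finite mixture of stationary irreducible chains, and $h$ is linear in the law of the source. We may therefore assume that $Y$ is generated by an irreducible chain. Proposition~\ref{prop:gap} covers periodic sources. Suppose, for a contradiction, that $Y$ is not periodic and $h(Y)=h^*$.

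Such a source supplies markers at no cost. For $Z=Y_1^b$, equation~\eqref{eq:rates} gives $\kappa\le0$, while Lemma~\ref{lem:information} gives $I\ge cb^{1/3}$. Since $\eta_b=O(\log b)$, letting $b\to\infty$ in~\eqref{eq:marker} shows that
\begin{equation}\label{eq:sublog}
 \Delta_n:=\max_{0\le j\le n}(M_j-jh^*)=o(\log n).
\end{equation}

On the other hand, $Y_1^n$ usually contains a periodic factor of logarithmic length. Fix a state $s$ and a first-return loop at $s$, with label $u$ and probability $\beta>0$. Let $N=\lfloor c_1\log n\rfloor$, where $c_1>0$ is so small that $\beta^N\ge n^{-1/2}$. The excursions from $s$ are independent and identically distributed. For some $c_2>0$, at least $c_2n$ of them are completed between times $1$ and $n$, with probability tending to one. Divide the first $\lfloor c_2n\rfloor$ excursions into groups of $N$. Each group consists entirely of the chosen loop with probability at least $n^{-1/2}$, independently of the others. Hence $Y_1^n$ contains $u^N$ with probability at least $\frac12$ for large $n$.

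On this event, cut immediately before and after an occurrence of $u^N$. Subadditivity and~\eqref{eq:factor} give, for some $c_3>0$ and all large $n$,
\[
 F(Y_1^n)\le nh^*+2\Delta_n-c_3\log n .
\]
In all cases $F(Y_1^n)\le nh^*+\Delta_n$. By~\eqref{eq:sublog},
\[
 \E F(Y_1^n)\le nh^*+2\Delta_n-\tfrac12c_3\log n<nh^*
\]
for large $n$. This contradicts $\E F(Y_1^n)\ge nh(Y)$ and finishes the proof of Theorem~\ref{thm:sources}.

\section{Exact maximizers and an open comparison}
\subsection{Consequences for exact maximizers}
\begin{corollary}\label{cor:maximizers}
Fix the channel, $\rho$ and $q$, and take $C$ from Theorem~\ref{thm:words}.
\begin{enumerate}
\item In a maximizer of length $n\ge2$, every factor of period $p$ has length at most $2^{Cp+1}\log n$.
\item There is a constant $C'$ such that, for every $p\ge1$, each maximizer $y$ of length $n\ge2^{C'p}$ has $y_i\ne y_{i+p}$ for at least $2^{-C'p}n$ indices $i$.
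\item The set of maximizers of all lengths contains no infinite context-free language.
\end{enumerate}
\end{corollary}
\begin{proof}
The first assertion is~\eqref{eq:main} with $t=1$. For the second, choose an integer $a\ge C$ so large that $L=2^{ap}$ satisfies $2^{-Cp}L>2\log(4L)$ for every $p$. If $n\ge L$, then $y$ contains at least $n/(2L)$ disjoint blocks of length $L$. By~\eqref{eq:main}, fewer than $n/(4L)$ of them have period $p$. Each of the others contains a mismatch, so $C'=a+2$ suffices. For the third assertion, the pumping lemma would give arbitrarily long maximizers with a factor of fixed period and linear length, contrary to the first.
\end{proof}

The special parameters~\eqref{eq:parameters} were used only in Lemma~\ref{lem:exact}. With the rates defined by~\eqref{eq:rates}, the bound~\eqref{eq:log}, Proposition~\ref{prop:gap} and the finite-state comparison therefore also hold when independent insertions and deletions occur together.

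\subsection{A bounded-correction conjecture}
Theorem~\ref{thm:log} has an interpretation in terms of synchronization. Cut a source into blocks of length $\ell$, and reveal both the source word and its image. By~\eqref{eq:cut}, the piece lengths retain an entropy of $\E F(Y_1^\ell)-\ell h(Y)$ per block, in the limit of many blocks. For a periodic source this is $(\frac12+o(1))\log\ell$, as large to leading order as if nothing had been revealed. For every source attaining $h^*$ it is at most $\frac\lambda2\log\ell$ when $\ell$ is large. We expect, but have not proved, that it stays bounded. This would follow from the next statement.

\begin{conjecture}
For either channel, every admissible $\rho$ and every $q\ge2$, we have $M_n=nh^*+O(1)$.
\end{conjecture}

By subadditivity and~\eqref{eq:factor}, the conjecture would bound the length of a factor of period $p$ in any word maximizing $F$ by $2^{O(p)}$, independently of $n$. Finding an explicit optimal source remains open at every rate. Theorem~\ref{thm:sources} shows that it cannot have finitely many states.

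\begingroup
\small\raggedright
\endgroup
\end{document}
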